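\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\setlist[enumerate,1]{label={(\roman*)}}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\hil}{\mathcal{H}}
\newcommand{\kil}{\mathcal{K}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}
\newcommand{\mel}[3]{\langle #1|#2|#3\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{cor}[definition]{Corollary}
\theoremstyle{remark}
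\newtheorem{rem}[definition]{Remark}

\title{\textsc{Conservation laws and super-exponential state discrimination for interacting lattice systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The error of discriminating two non-orthogonal i.i.d.~quantum states cannot decay faster than exponentially. For certain quasi-free fermionic states it is known to be at most $e^{-cn\log n}$ on $n$ sites. We show that conservation laws produce such super-exponential decay in interacting systems, and we determine the speeds that they guarantee. Consider two translation-invariant finite-range Hamiltonians for spins or fermions on $\bZ^\nu$. Assume that they share a finite-range conserved quantity whose density takes disjoint sets of values in their translation-invariant ground states. We prove that measuring this quantity in a cube of side $n$ discriminates their equilibrium states at inverse temperatures at least $\beta$ with error at most $\exp(-cn^\nu\min\{\beta,\ell_n\})$, for all large $n$ and all large $\beta\le+\infty$. Here $\ell_n=n$ if the local terms of the conserved quantity commute; otherwise $\ell_n=\log n$ for $\nu=1$ and $\ell_n=1$ for $\nu\ge2$. In each case we give a model in which no measurement does better, up to the constant $c$. In particular, two commuting translation-invariant finite-range Hamiltonians on a chain either have a common ground state, or their ground states can be discriminated with error at most $e^{-cn\log n}$. The quantum East model provides a pair of such ground states with optimal error $e^{-2n\log n+O(n)}$, and shows that the dichotomy fails in every dimension $\nu\ge2$.
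\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that a quantum system on the lattice $\bZ^\nu$ is in one of two states, $\omega$ or $\omega'$, and that an observer with access to the cube $\Lambda_n:=\{0,\ldots,n-1\}^\nu$ has to find out which. A strategy is described by a test, i.e., an observable $0\le T\le I$ on $\Lambda_n$, and it has the type I error probability $\omega(I-T)$ and the type II error probability $\omega'(T)$. More generally, the hypotheses may be two sets of states $\mathcal S$ and $\mathcal S'$, with optimal error
\begin{align}\label{eq:err}
\err_n(\mathcal S\|\mathcal S'):=\min_{T}\Big[\sup_{\omega\in\mathcal S}\omega(I-T)+\sup_{\omega'\in\mathcal S'}\omega'(T)\Big].
\end{align}
For two product states with single-site density operators $\rho$ and $\sigma$, the quantum Chernoff bound \cite{Aud,NSz} states that
\begin{align*}
\lim_{n\to+\infty}-\frac{1}{n^\nu}\log\err_n(\omega\|\omega')=-\inf_{\alpha\in(0,1)}\log\Tr\rho^\alpha\sigma^{1-\alpha}.
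\end{align*}
The error is therefore exponential in the volume unless it vanishes already on one site. Analogous results, in terms of regularized R\'enyi divergences, hold for several classes of correlated states \cite{HMO,MHOF}.

Correlations can also change the scale of the decay. Bunth, Mar\'oti, Mosonyi and Zimbor\'as \cite{BMMZ} found pairs of quasi-free states on a fermionic chain for which
\begin{align}\label{eq:known}
\err_n(\omega\|\omega')\le e^{-cn\log n},
\end{align}
although all local density operators are invertible. Their examples include ground states of the XX chain in different magnetic fields. Mar\'oti-Zareczky and Mosonyi \cite{MM} obtained \eqref{eq:known} for a larger class of quasi-free states with several modes per site, and left open which other error asymptotics can occur. Both proofs use Fourier analysis on the single-particle Hilbert space. They do not tell whether the effect survives interactions, or whether the speed $n\log n$ has any intrinsic meaning.

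The condition in \cite{MM} does contain a hint. In one of its two forms, it requires that on some interval of momenta the symbol $\hat{\mathbf r}$ of the second state be a non-zero projection orthogonal to the symbol of the first. If $\chi\ge0$ is supported in that interval and $H$ is the second quantization of $\chi\hat{\mathbf r}$, then the first state is a ground state of $H$ and the second is a ground state of $-H$. Thus the two states are ground states of commuting Hamiltonians, a property that makes sense without any quasi-free structure.

In this paper we develop this observation for arbitrary translation-invariant finite-range interactions of spins or fermions. Let $h$ and $g$ be the energy densities of two such Hamiltonians, and let $\E_\beta(h)$ be the set of equilibrium states of $h$ at inverse temperatures in $[\beta,+\infty]$, so that $\E_\infty(h)$ is the set of ground states. Assume that both Hamiltonians conserve a quantity $\sum_xq_x$ with a finite-range density $q$, and that the expectation of $q$ takes disjoint sets of values in their translation-invariant ground states. We prove in Theorem \ref{thm:main} that, for large $n$ and $\beta$,
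\begin{align}\label{eq:main intro}
\err_n(\E_\beta(h)\|\E_\beta(g))\le\exp\big(-c\,n^\nu\min\{\beta,\ell_n\}\big),
\end{align}
where
\begin{align}\label{eq:ell}
\ell_n:=\begin{cases}
n,&\text{if the $q_x$ commute with each other},\\
\log n,&\text{otherwise, if }\nu=1,\\
1,&\text{otherwise, if }\nu\ge2.
\end{cases}
\end{align}
The test compares the amount of the conserved quantity in $\Lambda_n$ with a threshold. We assume no spectral gap, decay of correlations or integrability, and the equilibrium states need not be unique or translation-invariant.

Two dichotomies follow (Corollary \ref{cor:dichotomy}). On a chain, two commuting Hamiltonians of the above kind either share a ground state, or all their ground states satisfy \eqref{eq:known}. In any dimension, a particle-conserving model of this kind, such as the Hubbard model, either has a common ground state at two given chemical potentials, or the two sets of ground states can be discriminated with error at most $e^{-cn^{\nu+1}}$.

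We also prove that none of the cases of \eqref{eq:main intro}--\eqref{eq:ell} can be improved in general, except for the constant, whatever measurements are used. The first case is attained by hard-core bosons (Theorem \ref{thm:bosons}). The other two are attained by the quantum East model and its negative (Theorem \ref{thm:east}), which have ground states $\omega$ and $\omega'$ with
\begin{align*}
-\log\err_n(\omega\|\omega')=\begin{cases}2n\log n+O(n),&\nu=1,\\ \Theta(n^\nu),&\nu\ge2.\end{cases}
\end{align*}
Hence $n\log n$ is exactly the speed guaranteed by a general conservation law on a chain, while in higher dimensions a general conservation law does not imply super-exponential decay.

The upper bounds come from concentration inequalities that have two groups of predecessors. Arad, Kuwahara and Landau \cite{AKL} proved an exponential tail bound for the energy of a subsystem in a ground state. On a chain we gain a logarithm in the exponent, using the slow growth of one-dimensional commutators that goes back to Araki \cite{Araki}; see also \cite{AD}. The speed $n^{\nu+1}$ is familiar from the emptiness formation probability. Abanov and Korepin \cite{AK} explained it on a chain by an imaginary-time argument, and this approach was recently adapted to general charge fluctuations in \cite{Shape}. Crawford, Ng and Starr \cite{CNS} proved upper and lower bounds of the form $\exp(-cn^\nu\min\{\beta,n\})$ on the emptiness formation probability of the XXZ model, for certain ranges of the anisotropy, using reflection positivity and a loop representation. Our Theorem \ref{thm:commutative} gives an upper bound of this form for every translation-invariant finite-range interaction, every conserved density with commuting translates, and every macroscopic deviation from its ground state values.

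Section \ref{sec:prelim} fixes the setting and recalls the facts about equilibrium states that we use. The concentration inequalities are proved in Section \ref{sec:concentration} and applied to state discrimination in Section \ref{sec:superexp}. Section \ref{sec:optimal} contains the lower bounds on the error.

\section{Preliminaries}\label{sec:prelim}

\subsection{General}

Logarithms are natural. For a self-adjoint operator $A$, we write $\{A\ge s\}$ for its spectral projection corresponding to $[s,+\infty)$, and similarly for other inequalities. Distances in $\bZ^\nu$ are measured in the maximum norm $|\cdot|$, and $e_1,\ldots,e_\nu$ are the unit vectors.

The letters $c$ and $C$ denote positive constants that may change from line to line. These, and the constants implicit in $O(\cdot)$ and $\Theta(\cdot)$, may depend on the interactions and on fixed parameters such as $\ep$, but not on $n$, $\beta$, or the equilibrium state. A statement holds \emph{for large $n$ and $\beta$} if there are finite $n_0,\beta_0$ such that it holds for all $n\ge n_0$ and all $\beta\in[\beta_0,+\infty]$.

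\subsection{Lattice systems and conserved quantities}

Let $\A$ be the quasi-local algebra of a spin system on $\bZ^\nu$ with single-site dimension $d<+\infty$, or the CAR algebra of a fermionic system with $\log_2d$ modes per site. We write $\A_\Lambda$ for the subalgebra of a finite set $\Lambda$, and call its elements \emph{local}. In both cases $\A_n:=\A_{\Lambda_n}$ is the full matrix algebra on a Hilbert space $\hil_n$ of dimension $d^{n^\nu}$. The density operator of the restriction of a state $\omega$ to $\A_n$ is denoted by $\widehat\omega_n$.

A \emph{density} is a self-adjoint element $h\in\A_{\Lambda_r}$ for some $r$, which is required to be even in the fermionic case. We choose the same $r$ for the densities given in a statement. The translate of $h$ by $x$ is denoted by $h_x$, and we call $\Lambda_r+x$ its support. It commutes with $\A_\Lambda$ whenever $\Lambda$ is disjoint from this support. The formal Hamiltonian $\sum_xh_x$ acts on local elements through
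\begin{align*}
\delta_h(X):=\sum_{x\in\bZ^\nu}[h_x,X].
\end{align*}

\begin{definition}
A density $q$ is \emph{conserved} by $h$ if $\delta_h\delta_q=\delta_q\delta_h$. In this case we also say that the Hamiltonians of $h$ and $q$ commute. A density $q$ is \emph{commutative} if $[q_x,q_y]=0$ for all $x,y\in\bZ^\nu$.
\end{definition}

Every single-site density, such as the particle number or a spin component, is commutative. So is every density that is diagonal in a fixed product basis.

Reduction of the coordinates modulo $n$ is injective on every cube of side at most $n$, and it induces an embedding $\pi_n$ of the algebra of that cube into $\A_n$. For $n\ge4r$, let
\begin{align*}
H_n:=\sum_{x\in\Lambda_n}\pi_n(h_x),\qquad Q_n:=\sum_{x\in\Lambda_n}\pi_n(q_x)
\end{align*}
be the corresponding observables with periodic boundary conditions, and let $E_n$ be the smallest eigenvalue of $H_n$. We have
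\begin{align}\label{eq:W}
\delta_h(X)=[H_n+W_n,X],\quad X\in\A_n,\qquad\text{where}\qquad
W_n:=\sum_{x:\,(\Lambda_r+x)\cap\Lambda_n\ne\emptyset}h_x-H_n.
\end{align}
The terms supported inside $\Lambda_n$ cancel in $W_n$. What remains is a sum of $O(n^{\nu-1})$ terms of norm $\norm{h}$, each acting on $r^\nu$ sites. Finally, let $e(h)$ be the minimum of $\omega(h)$ over the translation-invariant states $\omega$.

\begin{lemma}\label{lem:periodic}
We have $E_n=e(h)n^\nu+O(n^{\nu-1})$. If $q$ is conserved by $h$, then $[H_n,Q_n]=0$ for every $n\ge4r$.
\end{lemma}
\begin{proof}
For a translation-invariant state $\omega$, we have $E_n\le\omega(H_n)=n^\nu\omega(h)+O(n^{\nu-1})$. Conversely, tile $\bZ^\nu$ by translates of $\Lambda_n$, and put on each tile the normalized projection onto the lowest eigenspace of $H_n$, which is an even state in the fermionic case. Averaging the product state over translations gives a translation-invariant $\omega$ with $n^\nu\omega(h)=E_n+O(n^{\nu-1})$. This proves the first assertion.

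Let $X\in\A_n$ act on a single site. All terms that contribute to $\delta_h\delta_q(X)$ or to $\delta_q\delta_h(X)$ lie in the cube of side $4r-3$ centered at that site. Hence
\begin{align*}
[[H_n,Q_n],X]=[H_n,[Q_n,X]]-[Q_n,[H_n,X]]=\pi_n\big(\delta_h\delta_q(X)-\delta_q\delta_h(X)\big)=0.
\end{align*}
Such elements $X$ generate $\A_n$, so $[H_n,Q_n]$ is a multiple of the identity. Since it is traceless, it is zero.
\end{proof}

\subsection{Equilibrium states}

The closure of $i\delta_h$ generates a dynamics on $\A$. By a \emph{$\beta$-equilibrium state} of $h$ we mean a $\beta$-KMS state of this dynamics if $\beta\in(0,+\infty)$, and a ground state if $\beta=+\infty$. Such states exist for every $\beta$. As in the Introduction, $\E_\beta(h)$ is the set of all $\beta'$-equilibrium states with $\beta'\in[\beta,+\infty]$. We will use the following standard facts.

\begin{enumerate}[label=(F\arabic*)]
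\item\label{F:var} A translation-invariant state $\omega$ is a ground state if and only if $\omega(h)=e(h)$. See \cite{BKR} for spins and \cite{Matsui} for fermions.

\item\label{F:gns} In the GNS representation $(\kil,\Omega)$ of an equilibrium state, the dynamics is implemented by a self-adjoint operator $L$ with $L\Omega=0$. Every local $X$ preserves the domain of $L$, and $[L,X]=\delta_h(X)$ on it. For a ground state, $L\ge0$. See \cite[Section 5.3]{BR}. We omit the representation from the notation.

\item\label{F:eeb} For every non-zero local $X$, a $\beta$-equilibrium state satisfies the energy-entropy balance inequality
\begin{align*}
\omega(X^*\delta_h(X))\ge\frac1\beta\,\omega(X^*X)\log\frac{\omega(X^*X)}{\omega(XX^*)}.
\end{align*}
For $\beta=+\infty$ the right-hand side is read as $0$; for $\beta<+\infty$ the state is faithful. See \cite[Section 5.3]{BR}.

\item\label{F:pert} Let $\beta<+\infty$, let $W\in\A$ be self-adjoint, and put $K:=L-W$. Then $\Omega':=e^{-\beta K/2}\Omega$ is well defined, $\norm{\Omega'}^2\le e^{\beta\norm W}$, and the normalized vector state of $\Omega'$ is a $\beta$-KMS state for $X\mapsto e^{itK}Xe^{-itK}$. This is Araki's perturbation theorem; see \cite[Section 5.4]{BR} or \cite{DJP}.
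\end{enumerate}

For densities $h$ and $q$, let $q_-(h)$ and $q_+(h)$ be the minimum and the maximum of $\omega(q)$ over the translation-invariant ground states of $h$. These states form a compact convex set, so the values of $\omega(q)$ fill the interval $[q_-(h),q_+(h)]$. Leaving this interval costs an extensive amount of energy:

\begin{lemma}\label{lem:cost}
For any densities $h,q$ and any $\ep>0$, there is a $\kappa>0$ such that for large $n$,
\begin{align}\label{eq:cost}
Q_n\le(q_+(h)+\ep)n^\nu+\kappa(H_n-E_n).
\end{align}
\end{lemma}
\begin{proof}
For $s>0$, let $\omega_s$ be a translation-invariant state with $\omega_s(h-sq)=e(h-sq)$. Then $e(h)-e(h-sq)\le s\,\omega_s(q)$. Since $\omega_s(h)\le e(h)+2s\norm q$, every limit point of $\omega_s$ as $s\searrow0$ is a ground state of $h$, by \ref{F:var}. We can therefore fix an $s>0$ with $\omega_s(q)\le q_+(h)+\ep/2$. Applying Lemma \ref{lem:periodic} to $h-sq$ and to $h$ gives
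\begin{align*}
H_n-sQ_n\ge e(h-sq)n^\nu-Cn^{\nu-1}\ge E_n-s(q_+(h)+\ep/2)n^\nu-Cn^{\nu-1},
\end{align*}
and \eqref{eq:cost} follows with $\kappa=1/s$.
\end{proof}

\section{Concentration theorems for conserved quantities}\label{sec:concentration}

\subsection{General densities}

In this subsection, let $\lambda_n:=\log n$ if $\nu=1$, and $\lambda_n:=1$ if $\nu\ge2$. We first estimate the energy that is released when $\Lambda_n$ is cut out of the lattice and closed into a torus. Its moments are governed by the local elements
\begin{align}\label{eq:Xk}
X_0:=I,\qquad X_{k+1}:=\delta_h(X_k)-W_nX_k.
\end{align}
We bound these by the counting arguments used for nested commutators in \cite{Araki,AD} when $\nu=1$, and in \cite{AKL} when $\nu\ge2$.

\begin{lemma}\label{lem:moments}
For every density $h$, there is a $c>0$ such that $t_n:=c\lambda_n$ satisfies
\begin{align}\label{eq:moments}
\log\sum_{k=0}^{\infty}\frac{t_n^k}{k!}\norm{X_k}=o(t_nn^\nu),\qquad n\to+\infty.
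\end{align}
\end{lemma}
\begin{proof}
Let first $\nu=1$, and let $\Sigma_j$ be the set of sites at distance at most $(j+1)r$ from $\{0,n\}$. Then $W_n\in\A_{\Sigma_0}$ and $\norm{W_n}\le3r\norm h$. At most $6r(j+1)$ translates of $h$ are supported inside $\Sigma_j$. Since $\Sigma_j$ is a union of two intervals, at most $4r$ further translates meet it, and these are supported in $\Sigma_{j+1}$. Thus, with $a:=1+15r\norm h$, for every $Y\in\A_{\Sigma_j}$ we can write $\delta_h(Y)-W_nY=Y'+Y''$, where
\begin{align*}
Y'\in\A_{\Sigma_j},\quad\norm{Y'}\le a(j+1)\norm Y,\qquad
Y''\in\A_{\Sigma_{j+1}},\quad\norm{Y''}\le a\norm Y.
\end{align*}
Iterating this gives $X_k=\sum_{j=0}^kX_{k,j}$ with $X_{k,j}\in\A_{\Sigma_j}$, $X_{0,0}=I$, and
\begin{align*}
\norm{X_{k+1,j}}\le a(j+1)\norm{X_{k,j}}+a\norm{X_{k,j-1}}.
\end{align*}
The Stirling numbers of the second kind satisfy $S(k+2,j+1)=(j+1)S(k+1,j+1)+S(k+1,j)$, so by induction $\norm{X_{k,j}}\le a^kS(k+1,j+1)$. Hence $\norm{X_k}\le a^kB_{k+1}$, where $B_k$ are the Bell numbers. Differentiating the identity $\sum_kB_ku^k/k!=\exp(e^u-1)$, we get
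\begin{align*}
\log\sum_{k=0}^\infty\frac{t^k}{k!}\norm{X_k}\le at+e^{at}-1,\qquad t\ge0.
\end{align*}
For $t_n=(\log n)/a$ this is at most $2n$, which proves \eqref{eq:moments}.

Now let $\nu\ge2$, and let $w=O(n^{\nu-1})$ be the sum of the norms of the terms of $W_n$. Expanding \eqref{eq:Xk} writes $X_k$ as a sum of terms that act on at most $kr^\nu$ sites each. Let $m_k$ be the sum of their norms. Each term commutes with all but at most $kr^{2\nu}$ translates of $h$, so $m_{k+1}\le(w+ak)m_k$ with $a:=1+2r^{2\nu}\norm h$. By the binomial series, $\sum_kt^km_k/k!\le(1-at)^{-w/a}$ for $0\le t<1/a$. For $t_n=1/(2a)$ the logarithm of this bound is $O(n^{\nu-1})$, as required.
\end{proof}

\begin{theorem}\label{thm:energy}
For every density $h$ and every $\ep>0$, there is a $c>0$ such that for large $n$ and $\beta$,
\begin{align*}
\omega\big(\{H_n-E_n\ge\ep n^\nu\}\big)\le\exp\big(-cn^\nu\min\{\beta,\lambda_n\}\big),\qquad\omega\in\E_\beta(h).
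\end{align*}
\end{theorem}
\begin{proof}
The right-hand side is non-increasing in $\beta$, so we may assume that $\omega$ is a $\beta$-equilibrium state. In its GNS representation, put
\begin{align*}
K:=L-W_n,\qquad s:=\ep n^\nu/2,\qquad P:=\{H_n-E_n\ge2s\}.
\end{align*}
By \eqref{eq:W} and \ref{F:gns}, the self-adjoint operator $K-H_n$ is invariant under conjugation by every unitary in $\A_n$. Since $\A_n$ is a full matrix algebra, there is a factorization
\begin{align}\label{eq:factor}
\kil=\hil_n\otimes\kil',\qquad K=H_n\otimes I+I\otimes K',
\end{align}
with $K'$ self-adjoint. In particular, $P$ commutes with the spectral projections of $K$, and
\begin{align}\label{eq:split}
\omega(P)\le\norm{\{K>s\}\Omega}^2+\norm{P\{K\le s\}\Omega}^2.
\end{align}
By \ref{F:gns} and \eqref{eq:Xk}, $K^k\Omega=X_k\Omega$ for every $k$. Hence, for large $n$,
\begin{align}\label{eq:first term}
\norm{\{K>s\}\Omega}\le e^{-t_ns}\norm{e^{t_n|K|}\Omega}
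\le e^{-t_ns}\sum_{k=0}^\infty\frac{t_n^k}{k!}\norm{X_k}\le e^{-t_ns/2},
\end{align}
where the first two inequalities follow from the spectral theorem and the triangle inequality, and the last from Lemma \ref{lem:moments}.

For the second term in \eqref{eq:split}, take $n$ so large that $\norm{W_n}\le s/4$. If $\beta=+\infty$, then $K\ge-\norm{W_n}$, and \eqref{eq:factor} gives $E_n+K'\ge-s/4$. Thus $K\ge7s/4$ on the range of $P$, and the second term vanishes.

If $\beta<+\infty$, let $\Omega'$ be as in \ref{F:pert}. By \eqref{eq:factor}, the dynamics generated by $K$ leaves $\A_n$ invariant and is generated there by $H_n$. The only $\beta$-KMS state on a full matrix algebra is the Gibbs state, whence
\begin{align*}
\norm{P\{K\le s\}\Omega}^2\le e^{\beta s}\norm{P\Omega'}^2
=e^{\beta s}\norm{\Omega'}^2\,\frac{\Tr Pe^{-\beta H_n}}{\Tr e^{-\beta H_n}}
\le e^{\beta s}e^{\beta s/4}d^{n^\nu}e^{-2\beta s}.
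\end{align*}
This is at most $e^{-\beta s/2}$ when $\beta\ge8(\log d)/\ep$. Together with \eqref{eq:split} and \eqref{eq:first term}, we obtain $\omega(P)\le e^{-t_ns}+e^{-\beta s/2}$ in both cases, which implies the assertion.
\end{proof}

\begin{cor}\label{cor:general}
Let $q$ be conserved by $h$. For every $\ep>0$, there is a $c>0$ such that for large $n$ and $\beta$,
\begin{align*}
\omega\big(\{Q_n\ge(q_+(h)+\ep)n^\nu\}\big)\le\exp\big(-cn^\nu\min\{\beta,\lambda_n\}\big),\qquad\omega\in\E_\beta(h).
\end{align*}
\end{cor}
\begin{proof}
By Lemma \ref{lem:periodic}, $H_n$ and $Q_n$ have a common eigenbasis. Lemma \ref{lem:cost}, applied with $\ep/2$, therefore gives
\begin{align*}
\{Q_n\ge(q_+(h)+\ep)n^\nu\}\le\{H_n-E_n\ge\ep n^\nu/(2\kappa)\},
\end{align*}
and Theorem \ref{thm:energy} applies.
\end{proof}

\subsection{Commutative densities}

For commutative densities we can replace $\lambda_n$ by $n$. The reason is that tilting a state by a slowly varying multiple of such a density costs little energy, even if the tilt itself is large. The next lemma expresses this through an imaginary gauge transformation, a device used in \cite{MS,KT} to bound correlation functions.

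\begin{lemma}\label{lem:gauge}
Let $q$ be commutative and conserved by $h$. Let $f:\bZ^\nu\to\bR$ vanish outside $\Lambda_n$ and satisfy $|f(x)-f(y)|\le\zeta|x-y|$ for some $\zeta\in[0,1]$. Then $X:=\exp\big(\sum_yf(y)q_y\big)$ satisfies
\begin{align*}
\delta_h(X)=VX\qquad\text{with}\qquad\norm V\le C\zeta n^\nu,
\end{align*}
where $C$ depends only on $h$ and $q$.
\end{lemma}
\begin{proof}
We first replace $h$ by an equivalent density whose terms conserve $q$ individually. Since the $q_y$ commute, for a local $Z$ we have $\delta_q^k(Z)=[Y,\cdot\,]^k(Z)$ for all $k$, where $Y$ is the sum of those $q_y$ whose support meets that of $Z$. Hence
\begin{align*}
\gamma_u(Z):=\sum_{k=0}^\infty\frac{(iu)^k}{k!}\delta_q^k(Z)=e^{iuY}Ze^{-iuY},\qquad u\in\bR,
\end{align*}
where the series stays in a fixed finite-dimensional algebra. This defines a group of automorphisms of the algebra of local elements. They commute with translations and, by assumption, with $\delta_h$. Consequently, $\delta_{\gamma_u(h)}=\gamma_u\delta_h\gamma_{-u}=\delta_h$. The time average $\bar h:=\lim_{U\to+\infty}U^{-1}\int_0^U\gamma_u(h)\,du$ is therefore a local element with $\norm{\bar h}\le\norm h$ and
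\begin{align}\label{eq:hbar}
\delta_{\bar h}=\delta_h,\qquad\Big[\bar h,\sum_{|y|<r}q_y\Big]=0,\qquad[\bar h,q_y]=0\quad\text{for }|y|\ge r.
\end{align}

It follows that $\delta_h(X)=VX$ with $V:=\sum_x(\bar h_x-X\bar h_xX^{-1})$, where at most $(n+2r)^\nu$ terms are non-zero. For a fixed $x$, let
\begin{align*}
Z_x:=\sum_{y:\,|y-x|<r}(f(y)-f(x))q_y,\qquad\text{so that}\qquad\norm{Z_x}\le C\zeta.
\end{align*}
The operator $\sum_yf(y)q_y-Z_x$ commutes with $Z_x$, and by \eqref{eq:hbar} also with $\bar h_x$. Thus
\begin{align*}
\norm{\bar h_x-X\bar h_xX^{-1}}=\norm{\bar h_x-e^{Z_x}\bar h_xe^{-Z_x}}\le\norm h\big(e^{2\norm{Z_x}}-1\big)\le C\zeta,
\end{align*}
and summing over $x$ completes the proof.
\end{proof}

Next we apply the energy-entropy balance to the operation that tilts the state and then resets the whole cube to a given vector.

\begin{lemma}\label{lem:reset}
Let $\omega$ be a $\beta$-equilibrium state of $h$, and let $X\in\A_n$ be positive definite with $\delta_h(X)=VX$. For every unit vector $\psi\in\hil_n$,
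\begin{align}\label{eq:reset}
\frac{\omega(XH_nX)}{\omega(X^2)}-\mel{\psi}{H_n}{\psi}
\le2\norm{W_n}+\norm V+\frac1\beta\log\frac{\omega(\pr\psi)\Tr X^2}{\omega(X^2)},
\end{align}
where the last term is read as $0$ if $\beta=+\infty$.
\end{lemma}
\begin{proof}
Let $R_i:=|\psi\rangle\langle i|$, where $|i\rangle$ runs over an orthonormal basis of $\hil_n$, and let $Y_i:=R_iX$. Then
\begin{align*}
\sum_iR_i^*R_i=I,\qquad\sum_iY_i^*Y_i=X^2,\qquad\sum_iY_iY_i^*=(\Tr X^2)\pr\psi.
\end{align*}
By \eqref{eq:W}, $\delta_h(Y_i)=[H_n+W_n,R_i]X+R_iVX$, and therefore
\begin{align}\label{eq:reset proof}
\sum_iY_i^*\delta_h(Y_i)=X\Big(\mel\psi{H_n}\psi-H_n+\sum_iR_i^*W_nR_i-W_n+V\Big)X.
\end{align}
The map $\sum_iR_i^*(\cdot)R_i$ is unital and positive, so $\norm{\sum_iR_i^*W_nR_i}\le\norm{W_n}$. On the other hand, \ref{F:eeb} and the log-sum inequality give
\begin{align*}
\sum_i\omega(Y_i^*\delta_h(Y_i))\ge\frac1\beta\,\omega(X^2)\log\frac{\omega(X^2)}{\omega(\pr\psi)\Tr X^2}.
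\end{align*}
Substituting \eqref{eq:reset proof} and dividing by $\omega(X^2)$ yields \eqref{eq:reset}.
\end{proof}

\begin{theorem}\label{thm:commutative}
Let $q$ be commutative and conserved by $h$. For every $\ep>0$, there is a $c>0$ such that for large $n$ and $\beta$,
\begin{align*}
\omega\big(\{Q_n\ge(q_+(h)+\ep)n^\nu\}\big)\le\exp\big(-cn^\nu\min\{\beta,n\}\big),\qquad\omega\in\E_\beta(h).
\end{align*}
\end{theorem}
\begin{proof}
We prove the statement with $5\ep$ in place of $\ep$, and may again assume that $\omega$ is a $\beta$-equilibrium state. For $\theta\in(0,1)$, define
\begin{align*}
f(x):=\min\Big\{1,\frac{(\dist(x,\bZ^\nu\setminus\Lambda_n)-2r)_+}{\theta n}\Big\},\qquad A:=\sum_xf(x)q_x.
\end{align*}
The terms of $A$ are supported in $\Lambda_n$, away from those terms of $Q_n$ that wrap around the boundary. Hence $A\in\A_n$ and $[A,Q_n]=0$. Moreover, $f=1$ at all but at most $2\nu(\theta n+2r)n^{\nu-1}$ sites of $\Lambda_n$. We fix $\theta$ so small that for large $n$,
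\begin{align}\label{eq:AQ}
\norm{A-Q_n}\le\ep n^\nu.
\end{align}

Let $X:=e^{tA/2}$ with $0\le t\le\theta n$, and let $\omega_t:=\omega(X\cdot X)/\omega(X^2)$. We apply Lemma \ref{lem:gauge} to $tf/2$, with $\zeta=t/(2\theta n)$, and then Lemma \ref{lem:reset} with a lowest eigenvector $\psi$ of $H_n$. Since $\Tr X^2/\omega(X^2)\le d^{n^\nu}e^{2t\norm A}$ and $\norm A\le\norm qn^\nu$, this gives
\begin{align}\label{eq:tilted energy}
\omega_t(H_n-E_n)\le Cn^\nu\Big(\frac{1+t}{n}+\frac{1+t}{\beta}\Big).
\end{align}
Let $\kappa$ be as in Lemma \ref{lem:cost}. Choose $\theta'\in(0,\theta]$ so small that, for large $n$ and $\beta$, the right-hand side of \eqref{eq:tilted energy} is at most $\ep n^\nu/\kappa$ for all $t\le t_*:=\theta'\min\{\beta,n\}$. For these $t$,
\begin{align*}
\frac{d}{dt}\log\omega(e^{tA})=\omega_t(A)\le(q_+(h)+2\ep)n^\nu+\kappa\,\omega_t(H_n-E_n)\le(q_+(h)+3\ep)n^\nu,
\end{align*}
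where the first inequality follows from \eqref{eq:AQ} and \eqref{eq:cost}. Integrating over $[0,t_*]$, we obtain
\begin{align*}
\omega\big(\{Q_n\ge(q_+(h)+5\ep)n^\nu\}\big)
&\le\omega\big(\{A\ge(q_+(h)+4\ep)n^\nu\}\big)\\
&\le e^{-t_*(q_+(h)+4\ep)n^\nu}\omega(e^{t_*A})\le e^{-\ep t_*n^\nu}.
\end{align*}
Here the first inequality uses $[A,Q_n]=0$ and \eqref{eq:AQ}, and the second is Markov's inequality.
\end{proof}

\section{Super-exponential state discrimination}\label{sec:superexp}

\subsection{Error probabilities}

Recall the optimal error from \eqref{eq:err} and the sequence $\ell_n$ from \eqref{eq:ell}.

\begin{theorem}\label{thm:main}
Let $h,g,q$ be densities such that $q$ is conserved by both $h$ and $g$, and assume that $q_+(h)<q_-(g)$. Fix $b\in(q_+(h),q_-(g))$, and let $T_n:=\{Q_n\le bn^\nu\}$. Then there is a $c>0$ such that for large $n$ and $\beta$,
\begin{align*}
\err_n(\E_\beta(h)\|\E_\beta(g))
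\le\sup_{\omega\in\E_\beta(h)}\omega(I-T_n)+\sup_{\omega'\in\E_\beta(g)}\omega'(T_n)
\le\exp\big(-cn^\nu\min\{\beta,\ell_n\}\big).
\end{align*}
\end{theorem}
\begin{proof}
We use Theorem \ref{thm:commutative} if $q$ is commutative, and Corollary \ref{cor:general} otherwise. Applied to $(h,q)$ with $\ep=b-q_+(h)$, it bounds the first supremum. Applied to $(g,-q)$ with $\ep=q_-(g)-b$, it bounds the second. The factor $2$ from adding the two bounds is absorbed by decreasing $c$.
\end{proof}

The test $T_n$ depends on the Hamiltonians only through $q$ and $b$, and it is even in the fermionic case. When the two Hamiltonians commute, their difference can serve as the conserved quantity.

\begin{cor}\label{cor:dichotomy}
Let $h$ and $g$ be densities whose Hamiltonians commute. If they have a common ground state, then $\err_n(\E_\infty(h)\|\E_\infty(g))=1$ for every $n$. Otherwise, there is a $c>0$ such that for large $n$,
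\begin{align*}
\err_n(\E_\infty(h)\|\E_\infty(g))\le\begin{cases}
e^{-cn\log n},&\text{if }\nu=1,\\
e^{-cn^{\nu+1}},&\text{if $h-g$ is commutative}.
\end{cases}
\end{align*}
\end{cor}
\begin{proof}
The first assertion is immediate from \eqref{eq:err}. Assume that there is no common ground state, and let $q:=h-g$, which is conserved by both $h$ and $g$. If $\omega$ and $\omega'$ are translation-invariant ground states of $h$ and $g$, respectively, then $\omega(g)>e(g)$ and $\omega'(h)>e(h)$ by \ref{F:var}. Hence
\begin{align*}
\omega(q)=e(h)-\omega(g)<e(h)-e(g)<\omega'(h)-e(g)=\omega'(q).
\end{align*}
Since $q_+(h)$ and $q_-(g)$ are attained, $q_+(h)<q_-(g)$, and Theorem \ref{thm:main} applies.
\end{proof}

\begin{rem}
The first bound covers any two finite linear combinations of the commuting local charges of an integrable chain. It also covers the pair $h,-h$ for an arbitrary density on a chain. The second bound covers a change of the chemical potential in a particle-conserving model, and a change of the magnetic field along a conserved spin component. Some relation between $h$ and $g$ is needed: two different non-orthogonal pure i.i.d.~states of a spin system are the unique ground states of single-site densities, and their error decays only exponentially.
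\end{rem}

\subsection{R\'enyi divergences}

Let $D_{\alpha,\mathrm{meas}}$ be the measured R\'enyi divergence, i.e., the supremum over all measurements of the classical R\'enyi $\alpha$-divergence of the outcome distributions. It is a lower bound on every quantum R\'enyi $\alpha$-divergence that is monotone under channels. Let $D$ denote the Umegaki relative entropy.

\begin{cor}\label{cor:Renyi}
\begin{enumerate}
\item In the setting of Theorem \ref{thm:main}, for every $\alpha>0$ there is a $c>0$ such that for large $n$ and $\beta$,
\begin{align*}
D_{\alpha,\mathrm{meas}}(\widehat\omega_n\|\widehat\omega'_n)\ge cn^\nu\min\{\beta,\ell_n\},\qquad\omega\in\E_\beta(h),\ \omega'\in\E_\beta(g).
\end{align*}
\item Let $\nu=1$, let $\omega$ be a ground state of a density $h$, and let $\varphi$ be a translation-invariant state that is not a ground state of $h$. Then $D(\widehat\varphi_n\|\widehat\omega_n)\ge cn\log n$ for large $n$, where $c>0$ depends on $h$ and $\varphi$.
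\end{enumerate}
\end{cor}
\begin{proof}
(i) Let $u:=\omega(I-T_n)$ and $v:=\omega'(T_n)$. For $\alpha\in(0,1)$,
\begin{align*}
(1-u)^\alpha v^{1-\alpha}+u^\alpha(1-v)^{1-\alpha}\le2(u+v)^{\min\{\alpha,1-\alpha\}},
\end{align*}
and the assertion follows from Theorem \ref{thm:main}. The case $\alpha\ge1$ follows because the classical R\'enyi divergences are non-decreasing in $\alpha$.

(ii) By \ref{F:var}, $\ep:=(\varphi(h)-e(h))/3$ is positive, and by Lemma \ref{lem:periodic}, $\varphi(H_n-E_n)\ge2\ep n$ for large $n$. Since $H_n-E_n\le2\norm hn$, the projection $P:=\{H_n-E_n\ge\ep n\}$ satisfies $\varphi(P)\ge\ep/(2\norm h)$. Monotonicity under the measurement $(P,I-P)$ gives $D(\widehat\varphi_n\|\widehat\omega_n)\ge-\varphi(P)\log\omega(P)-\log2$, and Theorem \ref{thm:energy} completes the proof.
\end{proof}

In particular, the regularized relative entropy in (ii) is infinite. So are the regularized divergences in (i) for ground states, whenever $\nu=1$ or $q$ is commutative.

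\section{Optimality of the error asymptotics}\label{sec:optimal}

\subsection{General lower bounds}

The linear dependence on $\beta$ in Theorem \ref{thm:main} cannot be improved for any model.

\begin{lemma}\label{lem:temperature}
For any densities $h,g$ there is a $C>0$ such that for all $\beta\in(0,+\infty)$ and $n\ge4r$,
\begin{align*}
\err_n(\E_\beta(h)\|\E_\beta(g))\ge\max\big\{e^{-C\beta n^\nu},\ \err_n(\E_\infty(h)\|\E_\infty(g))\big\}.
\end{align*}
\end{lemma}
\begin{proof}
Let $\omega$ and $\omega'$ be $\beta$-equilibrium states of $h$ and $g$. Lemma \ref{lem:reset} with $X=I$ and $V=0$ gives $d^{n^\nu}\omega(\pr\psi)\ge e^{-2\beta(\norm{H_n}+\norm{W_n})}$ for every unit vector $\psi$. Thus $\widehat\omega_n$, and likewise $\widehat\omega'_n$, is bounded below by $e^{-C\beta n^\nu}d^{-n^\nu}I$. Hence $\omega(I-T)+\omega'(T)\ge e^{-C\beta n^\nu}$ for every test $T$. The other bound holds because $\E_\infty\subseteq\E_\beta$.
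\end{proof}

It remains to consider ground states. From now on each site carries a qubit, with basis vectors $|0\rangle$ (empty) and $|1\rangle$ (occupied). We write $b_x$ for $|0\rangle\langle1|$ at the site $x$, and put
\begin{align*}
N_x:=b_x^*b_x,\qquad\sigma_x:=b_x+b_x^*,\qquad P_n:=\prod_{x\in\Lambda_n}(I-N_x).
\end{align*}
Matrix entries refer to the basis of occupation configurations $\eta$, and $\succeq$ denotes the entrywise order.

Let $\varrho_M$ be the normalized projection onto the lowest eigenspace of $H_M$. We call $\omega$ a \emph{torus ground state} of $h$ if $\omega(X)=\lim\Tr\varrho_M\pi_M(X)$ for all local $X$, along some sequence $M\to+\infty$. Such states exist by compactness. They are translation-invariant, and they are ground states by Lemma \ref{lem:periodic} and \ref{F:var}.

For a cube $\Lambda$, let $H_\Lambda$ be the sum of the $h_x$ supported in $\Lambda$. The following lemma is an operator form of the local modification of space-time configurations used in \cite{CNS}.

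\begin{lemma}\label{lem:surgery}
Assume that $-h\succeq0$, and let $\omega$ be a torus ground state of $h$. Let $P,G\in\A_\Lambda$ be diagonal projections with $\omega(G)>0$, and let $u,\gamma>0$ be such that
\begin{align}\label{eq:path}
\mel\eta{e^{-uH_\Lambda}Pe^{-uH_\Lambda}}\eta\ge\gamma
\end{align}
for every configuration $\eta$ on $\Lambda$ in the range of $G$. Then
\begin{align*}
\omega(P)\ge\gamma\,\omega(G)\exp\Big(-\frac{2ur^\nu\norm h\,|\Lambda|}{\omega(G)}\Big).
\end{align*}
\end{lemma}
\begin{proof}
Take $M$ large, and identify $\Lambda$ with its image modulo $M$. Let $H'$ be the sum of those terms of $H_M$ whose support does not meet $\Lambda$. Then $H'$ commutes with $\A_\Lambda$, and $\norm{H_M-H'}\le r^\nu\norm h\,|\Lambda|$. From $-H_M\succeq-H_\Lambda-H'\succeq0$ we get $e^{-uH_M}\succeq e^{-uH_\Lambda}e^{-uH'}\succeq0$. By \eqref{eq:path}, $e^{-uH_\Lambda}Pe^{-uH_\Lambda}\succeq\gamma G$. Also, $\varrho_M=\lim_{t\to+\infty}e^{-tH_M}/\Tr e^{-tH_M}\succeq0$. With $p:=\Tr\varrho_MG$, it follows that
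\begin{align*}
\Tr\varrho_MP&=e^{2uE_M}\Tr\varrho_Me^{-uH_M}Pe^{-uH_M}\\
&\ge\gamma\Tr\varrho_MGe^{-2u(H'-E_M)}
\ge\gamma p\exp\Big(-\frac{2u}{p}\Tr\varrho_MG(H'-E_M)\Big),
\end{align*}
where the last step is Jensen's inequality in the state $G\varrho_MG/p$. Since $H_M\varrho_M=E_M\varrho_M$, the last trace equals $\Tr\varrho_MG(H'-H_M)$, which is at most $\norm{H_M-H'}$. Letting $M\to+\infty$ proves the assertion.
\end{proof}

\subsection{Hard-core bosons}

Consider densities of the form
\begin{align}\label{eq:bosons}
-\sum_{j=1}^\nu(b_0^*b_{e_j}+b_{e_j}^*b_0)+v,
\end{align}
where $v$ is an arbitrary diagonal density. They conserve the commutative density $N_0$, and they include the XXZ model in a magnetic field along the anisotropy axis.

We need a result on parallel routing from \cite{ACG}. Call a \emph{round} a product of transpositions along disjoint edges of a graph $\Gamma$, and let $\mathrm{rt}(\Gamma)$ be the number of rounds needed to realize every permutation of the vertices. A path on $m$ vertices has $\mathrm{rt}\le m$, and Cartesian products satisfy $\mathrm{rt}(\Gamma\times\Gamma')\le2\,\mathrm{rt}(\Gamma)+\mathrm{rt}(\Gamma')$. Hence every permutation of $\Lambda_m$ is a product of $2\nu m$ possibly empty rounds.

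\begin{theorem}\label{thm:bosons}
Let $h$ and $g$ be of the form \eqref{eq:bosons}, let $q:=N_0$, and assume that $q_+(h)<q_-(g)$ and $q_+(g)<1$. Then for large $n$ and $\beta$,
\begin{align*}
-\log\err_n(\E_\beta(h)\|\E_\beta(g))=\Theta\big(n^\nu\min\{\beta,n\}\big).
\end{align*}
Moreover, $-\log\err_n(\omega\|\omega')=\Theta(n^{\nu+1})$ for any torus ground states $\omega$ of $h$ and $\omega'$ of $g$.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:main} and Lemma \ref{lem:temperature}, it suffices to prove that $\err_n(\omega\|\omega')\ge e^{-Cn^{\nu+1}}$. Since $\varrho_M$ commutes with the total particle number, $\widehat\omega_n$ commutes with the particle number in $\Lambda_n$. The kernel of the latter is the one-dimensional range of $P_n$, so $\widehat\omega_n\ge\omega(P_n)P_n$, and likewise for $\omega'$. Therefore
\begin{align}\label{eq:vacuum}
\err_n(\omega\|\omega')\ge\min\{\omega(P_n),\omega'(P_n)\}.
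\end{align}

Subtracting a constant from $h$, we may assume that $-h\succeq0$. Put $\theta:=(1-q_+(g))/2$, $m:=\lceil1/\theta\rceil n$, and $\Lambda:=\Lambda_{m+r}$. Let $G$ project onto the configurations with at least $\theta m^\nu$ empty sites in $\Lambda_m$. The number of these sites is at most $m^\nu$ and has expectation at least $2\theta m^\nu$ in $\omega$, so $\omega(G)\ge\theta$.

If $\eta'$ arises from $\eta$ by one round in $\Lambda_m$, then $\mel{\eta'}{e^{-H_\Lambda}}\eta\ge1$. Indeed, if $k$ of the transpositions move a particle, then they can be performed in $k!$ orders, each of which contributes at least $1$ to $\mel{\eta'}{(-H_\Lambda)^k}\eta$. Since $\theta m^\nu\ge n^\nu$, every $\eta$ in the range of $G$ can be turned by $u:=2\nu m$ rounds into a configuration $\eta''$ that is empty on $\Lambda_n$. Hence
\begin{align*}
\mel\eta{e^{-uH_\Lambda}P_ne^{-uH_\Lambda}}\eta\ge\mel{\eta''}{e^{-uH_\Lambda}}\eta^2\ge1,
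\end{align*}
and Lemma \ref{lem:surgery} gives $\omega(P_n)\ge e^{-Cn^{\nu+1}}$. The same argument applies to $\omega'$, and \eqref{eq:vacuum} completes the proof.
\end{proof}

\begin{rem}
The assumptions can be met in every dimension. For instance, take $v=\mu N_0$ with $\mu>2\nu$ for $h$, and $v=0$ for $g$. The inequality $b_x^*b_y+b_y^*b_x\le N_x+N_y$ gives $q_+(h)=0$. The product state built from $(|0\rangle+|1\rangle)/\sqrt2$ shows that $e(g)<0$, while the empty and the full states have zero energy. Hence $0<q_-(g)\le q_+(g)<1$.
\end{rem}

\subsection{The quantum East model}

For the other two cases of \eqref{eq:ell} we use a version of the quantum East model \cite{East}, in which a site can be flipped only from an occupied site directly behind it:
\begin{align}\label{eq:east}
h:=-\sum_{j=1}^\nu N_0(2+\sigma_{e_j}),\qquad g:=-h.
\end{align}
Here $r=2$, $-h\succeq0$, and $\nu N_0\le g\le3\nu N_0$. By \ref{F:var}, the empty state $\omega_\emptyset$ is the only translation-invariant ground state of $g$. The full state shows that $e(h)\le-2\nu$. Hence Theorem \ref{thm:main} applies with $q:=h$, for which $q_+(h)=e(h)<0=q_-(g)$.

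For the rest of the section, $\omega$ is a torus ground state of $h$, and $p_n:=\omega(P_n)$. From $\omega(g)\ge2\nu$ we get
\begin{align}\label{eq:east density}
\omega(N_x)\ge2/3,\qquad x\in\bZ^\nu.
\end{align}
The density operator of $\omega_\emptyset$ on $\Lambda_n$ is the rank one projection $P_n$, whence
\begin{align}\label{eq:east error}
p_n/2\le1-\sqrt{1-p_n}\le1-\tfrac12\norm{\widehat\omega_n-P_n}_1=\err_n(\omega\|\omega_\emptyset)\le p_n.
\end{align}
The second inequality is that of Fuchs and van de Graaf \cite{FvdG}, and the last is obtained with the test $I-P_n$.

\begin{lemma}\label{lem:east upper}
If $\nu=1$, then $p_n\le4/(n!)^2$ for every $n$.
\end{lemma}
\begin{proof}
The bound is trivial for $n\le2$. Let $n\ge3$, $X:=b_0^*\cdots b_{n-1}^*$, and $\tilde H:=\sum_{x=-1}^{n-1}h_x$, so that $X^*\delta_h(X)=X^*\tilde HX-P_n\tilde H$. We have $X^*h_xX=-2P_n$ for $0\le x\le n-2$, while $X^*h_{n-1}X\le-P_n$ and $X^*h_{-1}X\le0$. Moreover, $-P_n\tilde H=P_nN_{-1}(2+\sigma_0)$. By \ref{F:eeb},
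\begin{align*}
(2n-1)p_n\le\omega\big(P_nN_{-1}(2+\sigma_0)\big)\le2p_n+\sqrt{p_n\,\omega(\sigma_0P_n\sigma_0)}\le2p_n+\sqrt{p_np_{n-1}},
\end{align*}
where we used the Cauchy--Schwarz inequality and translation invariance. Since $2n-3\ge n$, this gives $p_n\le p_{n-1}/n^2$, and the assertion follows by induction.
\end{proof}

To bound $p_n$ from below, we count the orders in which $\Lambda_n$ can be filled from the site $z:=-e_1$. A \emph{parent map} assigns to each $y\in\Lambda_n$ a site $y^-\in\Lambda_n\cup\{z\}$ of the form $y-e_j$. Given a parent map and a set $S\subseteq\Lambda_n$, let $w(S)$ be the fraction of the $|S|!$ orderings of $S$ in which $y^-$ precedes $y$ whenever both belong to $S$. Equivalently, $w(S)$ is the probability that independent uniform variables $U_y\in[0,1]$ satisfy $U_{y^-}<U_y$ for all such pairs. In particular, $w(S)\ge w(\Lambda_n)$.

On a chain, $w(\Lambda_n)=1/n!$. In higher dimensions a hierarchical tree does much better. The use of such trees is inspired by Bouch's construction of complex-time singularities \cite{Bouch}.

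\begin{lemma}\label{lem:tree}
If $\nu\ge2$, then for every $n$ there is a parent map with $w(\Lambda_n)\ge e^{-Cn^\nu}$.
\end{lemma}
\begin{proof}
Let $J:=\lceil\log_2n\rceil$. For $0\le j\le J$, let $S_j$ be the set of sites in $\Lambda_n$ that have a coordinate divisible by $2^j$, and put $S_{J+1}:=\{z\}$. Then $\Lambda_n=S_0\supseteq\ldots\supseteq S_J$, and
\begin{align*}
|S_j|\le\nu n^{\nu-1}\lceil n2^{-j}\rceil\le3\nu n^\nu2^{-j},\qquad0\le j\le J.
\end{align*}
For $y\in S_j\setminus S_{j+1}$, let $k(y)$ be the minimal length of a path from $y$ to $S_{j+1}$ that has steps $-e_i$ and stays in $S_j$ before its last vertex. We claim that $k(y)\le\nu2^{j+1}$. If $j<J$, keep fixed a coordinate divisible by $2^j$, and decrease another coordinate until it is divisible by $2^{j+1}$; this is where $\nu\ge2$ is used. If $j=J$, then $y$ has a zero coordinate, and we can walk within $S_J$ to the origin and then to $z$ in at most $\nu n$ steps.

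Let $y^-$ be the vertex following $y$ on a minimal path. Divide $[2^{-j-1},2^{-j})$ into $\nu2^{j+1}$ equal intervals, and let $I_y$ be the $k(y)$-th from the left. Either $y^-\in S_{j+1}$, or $y^-\in S_j\setminus S_{j+1}$ and $k(y^-)=k(y)-1$. In both cases $I_{y^-}$ lies to the left of $I_y$, provided that $y^-\ne z$. Thus the event that $U_y\in I_y$ for all $y$ implies all the order constraints, and
\begin{align*}
-\log w(\Lambda_n)\le\sum_{y\in\Lambda_n}\log\frac1{|I_y|}\le\sum_{j=0}^J3\nu n^\nu2^{-j}\log(\nu4^{j+1})\le Cn^\nu.
\end{align*}
\end{proof}

\begin{theorem}\label{thm:east}
Let $h$ and $g$ be as in \eqref{eq:east}, and let $\omega$ be a torus ground state of $h$. Then
\begin{align}\label{eq:east simple}
-\log\err_n(\omega\|\omega_\emptyset)=\begin{cases}2n\log n+O(n),&\nu=1,\\ \Theta(n^\nu),&\nu\ge2.\end{cases}
\end{align}
Moreover, for large $n$ and $\beta$,
\begin{align}\label{eq:east composite}
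-\log\err_n(\E_\beta(h)\|\E_\beta(g))=\begin{cases}\Theta(n\min\{\beta,\log n\}),&\nu=1,\\ \Theta(n^\nu),&\nu\ge2.\end{cases}
\end{align}
\end{theorem}
\begin{proof}
Let $\Lambda:=\{-1,\ldots,n\}^\nu$, and fix a parent map. The entry of $-H_\Lambda$ between two configurations is at least $1$ if they differ only at a site $y\in\Lambda_n$ whose parent is occupied.

Let $\eta$ be a configuration on $\Lambda$ in which $z$ is occupied, and let $S(\eta)$ be the set of its empty sites in $\Lambda_n$. Denote by $\eta^1$ and $\eta^0$ the configurations obtained from $\eta$ by filling and by emptying $\Lambda_n$, respectively. In each ordering counted by $w(S(\eta))$, every site is filled while its parent is occupied. The term of order $|S(\eta)|$ in the exponential series therefore gives $\mel{\eta^1}{e^{-H_\Lambda}}\eta\ge w(S(\eta))$. Applying this also to $\eta^0$, and using that $e^{-H_\Lambda}$ is symmetric with non-negative entries, we get
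\begin{align}\label{eq:east path}
\mel\eta{e^{-2H_\Lambda}P_ne^{-2H_\Lambda}}\eta\ge\mel{\eta^0}{e^{-2H_\Lambda}}\eta^2\ge w(\Lambda_n)^2\,w(S(\eta))^2.
\end{align}

Let $\nu\ge2$. With the parent map of Lemma \ref{lem:tree}, the right-hand side of \eqref{eq:east path} is at least $w(\Lambda_n)^4\ge e^{-Cn^\nu}$. Lemma \ref{lem:surgery} with $G=N_z$ and $u=2$, together with \eqref{eq:east density}, gives $p_n\ge e^{-Cn^\nu}$. By \eqref{eq:east error} and Theorem \ref{thm:main}, this proves \eqref{eq:east simple}.

Let $\nu=1$, so that $y^-=y-1$. If the maximal intervals of $S(\eta)$ have lengths $l_1,l_2,\ldots$, then
\begin{align*}
-\log w(S(\eta))=\sum_i\log l_i!\le\sum_i\frac{l_i(l_i+1)}2=:Y(\eta).
\end{align*}
Here $Y(\eta)$ is the number of non-empty intervals contained in $S(\eta)$. By Lemma \ref{lem:east upper}, its expectation in $\omega$ is at most $n\sum_{k\ge1}p_k\le6n$. Let $G$ project onto the configurations in which $z$ is occupied and $Y\le18n$. Markov's inequality and \eqref{eq:east density} give $\omega(G)\ge1/3$. By \eqref{eq:east path}, Lemma \ref{lem:surgery} applies with $u=2$ and $\gamma=e^{-36n}/(n!)^2$. Combined with Lemma \ref{lem:east upper}, it yields
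\begin{align*}
\frac{e^{-Cn}}{(n!)^2}\le p_n\le\frac4{(n!)^2},
\end{align*}
and \eqref{eq:east simple} follows from \eqref{eq:east error} and Stirling's formula.

Finally, in \eqref{eq:east composite} the error is bounded from above by Theorem \ref{thm:main}, and from below by Lemma \ref{lem:temperature} and \eqref{eq:east simple}.
\end{proof}

\end{document}
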